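# The More Capable Advantage of Linear Codes Vanishes to Infinite Order at the Bhattacharyya Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kougang-Yombi and Hązła bound the list size that an erasure-decodable transitive linear code needs on the Binary Symmetric Channel (BSC). Their exponent is the "more capable" advantage between the BSC and the Binary Erasure Channel (BEC). We study the best exponent valid for all binary linear codes. It is known to be zero exactly when the erasure probability $q$ is at least the Bhattacharyya parameter $Z$ of the BSC.

For a fixed BSC and $q=Ze^{-\varepsilon}$ with $\varepsilon$ small, we prove that the best exponent lies between $\exp(-O(\varepsilon^{-1/2}))$ and $\exp(-\varepsilon^{-a})$, where $a>0$ is a small absolute constant. The lower bound holds for explicit transitive codes.

## 1 Introduction

Kougang-Yombi and Hązła [KH24] made the "more capable" order of channels quantitative. Their advantage $\eta_{\rm mc}(W,\widetilde W)$ is the largest amount by which the mutual information across $\widetilde W$ can exceed that across $W$, for the same input.

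Write $H_{\mathcal C}(W)$ for the entropy of a uniform codeword of $\mathcal C\subseteq\mathbb F_2^n$ given its output on $W$. We measure entropy in nats, and $h$ is the binary entropy function. The advantage tensorizes, so every code satisfies
$$H_{\mathcal C}(\mathrm{BSC}_p)\le H_{\mathcal C}(\mathrm{BEC}_q)+\eta_{\rm mc}(\mathrm{BSC}_p,\mathrm{BEC}_q)\,n .$$
This constant is positive for all $0<p<1/2$ and $q<1$. The coding application in [KH24] concerns linear codes, for which the best constant is
$$\eta_{\rm lin}(p,q):=\sup_n\ \sup_{\mathcal C\subseteq \mathbb F_2^n\text{ linear}}\frac{H_{\mathcal C}(\mathrm{BSC}_p)-H_{\mathcal C}(\mathrm{BEC}_q)}{n}.$$

Throughout, $0<p<1/2$ is fixed, $Z=2\sqrt{p(1-p)}$ and $L=\ln\frac{1-p}{p}$. Improving on [HSS21], Hassani, Kudekar, Mondelli and Urbanke determined where $\eta_{\rm lin}$ vanishes.

**Theorem 1.1** (Theorem 1 in [HKMU26]). *We have $\eta_{\rm lin}(p,q)=0$ if and only if $q\ge Z$.*

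We ask how much advantage is needed once this threshold is crossed. Theorem 1.1 gives $\eta_{\rm lin}\le (Z-q)\ln 2$ for $q<Z$. We show that the true value is smaller than every power of $Z-q$.

**Theorem 1.2.** *There is an absolute constant $a>0$ such that, for every fixed $p$ and all sufficiently small $\varepsilon>0$,*
$$\varepsilon^{10}\exp\Big(-\frac{\pi L}{\sqrt{8\varepsilon}}\Big)\ \le\ \eta_{\rm lin}(p,Ze^{-\varepsilon})\ \le\ \exp(-\varepsilon^{-a}).$$

Thus the decay is stretched exponential: $\ln\ln(1/\eta_{\rm lin})=\Theta(\ln(1/\varepsilon))$. We do not determine the power of $\varepsilon$. Our proof gives $a=1/25000$, and we conjecture that the correct power is $1/2$. The theorem concerns a neighbourhood of the threshold and does not evaluate $\eta_{\rm lin}$ at equal capacities.

### 1.1 List decoding

The constant $\eta_{\rm lin}$ is also the optimal list size exponent for erasure-decodable linear codes (Propositions 2.1 and 2.2). We obtain an improvement of the list decoding theorem of [KH24], together with a limit on further improvement.

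**Theorem 1.3.** *Fix $p$, let $\varepsilon>0$ be sufficiently small and let $q=Ze^{-\varepsilon}$. Consider families of binary linear codes with $n\to\infty$ and $H_{\mathcal C}(\mathrm{BEC}_q)=o(n)$.*

1. *Every such family has a list decoder on $\mathrm{BSC}_p$ with vanishing maximal error probability and list size at most $\exp\big(n e^{-\varepsilon^{-a}}+o(n)\big)$.*
2. *There is such a family, explicit and transitive, for which every list decoder on $\mathrm{BSC}_p$ with vanishing error probability has list size at least $\exp\big(n\varepsilon^{10}e^{-\pi L/\sqrt{8\varepsilon}}-o(n)\big)$.*

For comparison, the exponent of [KH24] tends to a positive constant as $\varepsilon\to0$, and the one implied by [HKMU26] is $O(\varepsilon)$. On the other side, the repetition codes of [HKMU26] give the lower bound $\exp(-O(\varepsilon^{-1}\ln(1/\varepsilon)))$ on the exponent.

### 1.2 Methods and related work

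Our examples are cycle codes of graphs of large girth, whose BSC threshold was studied in [DZ97, TZ97]. We count paths along which the noise, viewed as a random walk, stays in a strip. This device is familiar from killed branching random walks [GHS11]. The closest analogue of the lower bound is the infinite-order transition in the planted matching problem, predicted in [SSZ20] and proved for exponential weights in [DWXY23]. Those results concern specific random models, whereas our upper bound covers every linear code.

The upper bound starts from the interpolation path and the correlation inequality of [HKMU26]. We show that near equality along such a path produces a random codeword that behaves like a capacity-achieving Gaussian codebook. We then show that, inside an erasure-decodable linear code, such a codeword must be extremely sparse.

This last step draws on two known ideas. One is the relation between Gaussian width and integrated estimation error; see, e.g., [Zad26]. The other is that errors of rate $b^2$ can conceal a difference of rate $b$, a square-root gain that also underlies lower bounds for locally decodable codes [KdW04].

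**Organization.** Section 2 collects definitions and standard tools. Section 3 proves the lower bound and Section 4 the upper bound. Routine proofs are in the appendix.

## 2 Definitions and basic properties

The next two propositions give the operational meaning of $\eta_{\rm lin}$. Both are proved in the appendix.

**Proposition 2.1.** *If $0\le\eta<\eta_{\rm lin}(p,q)$, then some family of linear codes with $n\to\infty$ has $H_{\mathcal C}(\mathrm{BEC}_q)=o(n)$ and $H_{\mathcal C}(\mathrm{BSC}_p)\ge\eta n$.*

**Proposition 2.2.** *For linear codes with $n\to\infty$, lists of size $\exp(H_{\mathcal C}(\mathrm{BSC}_p)+n^{2/3})$ suffice for vanishing maximal error probability on $\mathrm{BSC}_p$. Lists of size $\exp(H_{\mathcal C}(\mathrm{BSC}_p)-o(n))$ are necessary, even for vanishing average error probability.*

We will often use two consequences of the nonnegativity of relative entropy, also in conditional form. If $V'$ is an independent copy of $V$, then
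$$\mathbb E\, g(U,V)\le I(U;V)+\mathbb E_U\ln\mathbb E_{V'}e^{g(U,V')}.\tag{1}$$
If $A$ is a random subset of a random finite set $F$, then for every real $x$,
$$H(A\mid F)\le x\,\mathbb E\#A+e^{-x}\,\mathbb E\#F.\tag{2}$$

**Weights.** We give each coordinate a mass $\kappa>0$ and write
$$\langle u\rangle=\kappa\sum_i u_i,\qquad \langle u,v\rangle=\langle uv\rangle,\qquad \|u\|^2=\langle u,u\rangle .$$
Products and functions of vectors are taken coordinatewise. A binary vector $x$ is identified with its support, and $|x|=\langle x\rangle$ is its mass. In particular $|\mathbf 1|=\kappa n$. The symbol $\#$ always denotes an unweighted count.

Gradients, standard Gaussian vectors and the Brownian motion $B_s$ refer to this inner product. A Poisson process $\Pi$ of rate $r$ puts a Poisson$(\kappa r)$ number of points at each coordinate, so that
$$\ln\mathbb E\exp\sum_{i\in\Pi}g_i=r\langle e^g-1\rangle .$$
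We write $\mathcal C_\Pi$ for the subcode of words that vanish on $\Pi$.

**Observations.** We observe a random set $c\in\{0,1\}^n$ in three ways. Each runs in continuous time and uses fresh randomness.

- The *Gaussian observation* is $G_s=\sqrt2\,s\,c+B_s$.
- *Marks with parameter $b\in[0,1)$* are signed Poisson points. Outside $c$, plus marks arrive at rate $1$ and minus marks at rate $b^2$. On $c$, each sign arrives at rate $b$. Marks with $b=0$ are called *reveals*.
- *Pins* are Poisson points that arrive at rate $1$ on $c$ and never outside $c$.

**Lemma 2.3.** *Let $m$ be the conditional mean of $c$ given everything observed so far. Prolonging an observation at coordinate $i$ increases the information about $c$ at rate $\kappa\,\mathbb E\psi(m_i)$. Here $\psi(m)=m(1-m)$ for the Gaussian observation and $\psi(m)=-m\ln m$ for pins. For marks, $\psi=\psi_b$ satisfies*
$$(1-b)^2m(1-m)\le\psi_b(m)\le(1-b)^2m,\qquad \psi_0(m)\le m-m^2/2 .$$
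*Consequently, marks with parameters $b_i$ and duration $s$ carry at least as much information as Gaussian observations with durations $(1-b_i)^2s$. This holds jointly with other observations, and conditionally on side information that determines the $b_i$.*

The proof is in the appendix. By concavity, the Gaussian rate can only decrease as more is observed.

We allow the code to be random, with the convention that **all entropies, mutual informations and conditional means are conditioned on the code**.

**Definition 2.4.** Let $\mathcal C$ be a random linear code and $c\in\mathcal C$ a random word, not necessarily uniform, with $\lambda:=\mathbb E|c|>0$. The pair $(\mathcal C,c)$ is *$\xi$-tight* if:

- **(T1)** $(1-\xi)\lambda\le I(c;G_1)\le H(c)\le(1+\xi)\lambda$.
- **(T2)** $\mathbb E\ln\#\mathcal C_\Pi\le\xi\lambda$, where $\Pi$ is an independent Poisson process of rate $1+\xi$.

## 3 The lower bound: cycle codes

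In this section, implicit constants may depend on $p$.

**Theorem 3.1.** *For fixed $p$, small $\varepsilon>0$ and $q=Ze^{-\varepsilon}$, there is an explicit family of transitive linear codes with $H_{\mathcal C}(\mathrm{BEC}_q)=o(n)$ and $H_{\mathcal C}(\mathrm{BSC}_p)\ge n\varepsilon^{10}e^{-\pi L/\sqrt{8\varepsilon}}$.*

*Proof.* Let $k$ be the least even integer with $q^k\le\varepsilon^2$, and put
$$d=\lceil q^{-k}\rceil-1,\qquad J=\Big\lceil\frac{\pi}{\sqrt{8\varepsilon}}\Big\rceil+1,\qquad \rho=\cos\frac\pi{2J},\qquad \Gamma=d(Z\rho)^k .$$
Then $1-\varepsilon^2\le dq^k<1$. Also $-\ln\rho=\pi^2/(8J^2)+O(J^{-4})\le\varepsilon-\varepsilon^{3/2}$. Hence $\ln\Gamma\ge\varepsilon^{3/2}$. Put $\beta=e^{-2LJ}$ and $\ell=\lceil4LJ\varepsilon^{-3/2}\rceil$, so that $\Gamma^{-\ell}\le\beta^2$.

*The code.* Take edge-transitive $(d+1)$-regular graphs with $v$ vertices and girth $g\to\infty$. The iterated mod 2 homology covers of $K_{d+2}$ will do, since automorphisms lift and the girth at least doubles at each step. Subdivide every edge into $k$ edges, and let $\mathcal C$ be the cycle code of the resulting graph. This is the original cycle code with each coordinate repeated $k$ times, so it is transitive. Its length is $n=k(d+1)v/2$.

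On $\mathrm{BEC}_q$ a coordinate is undetermined only if it lies on an erased cycle. This has probability at most $(dq^k)^{g-1}\to0$, so $H_{\mathcal C}(\mathrm{BEC}_q)=o(n)$.

*Good paths.* On the BSC, give a correct coordinate the sign $+1$ and a flipped one the sign $-1$. A given sequence of $j$ signs with sum $s$ has probability $(Z/2)^je^{Ls/2}$. Call a path of $\ell$ original edges *good* if its $k\ell$ signs sum to zero and all partial sums lie in $(-J,J)$. This does not depend on the orientation.

Let $K$ be the transition matrix of simple random walk killed at $\pm J$. It has norm $\rho$, with unit eigenvector $J^{-1/2}\cos(\pi x/2J)$. Therefore $K^j(0,0)\ge\rho^j/J$ for even $j$, and $\sum_xK^j(0,x)\le\sqrt{2J}\rho^j$ for all $j$. Assume $g>2\ell$. The number $N$ of good paths satisfies
$$\mathbb EN\ge v\Gamma^\ell/(2J).$$

Condition on the signs along a good path $P$. Another path that meets $P$ does so in a single segment, say of $j\ge0$ original edges. There are at most $(\ell+1)^3$ choices for this segment and its position in the other path, and at most $d^{\ell-j}$ choices for the remaining edges.

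If the other path is good, its remaining signs sum to less than $2J$. Moreover, its two remaining parts, read from its endpoints, stay in $(-J,J)$. This has probability at most $2Je^{LJ}(Z\rho)^{k(\ell-j)}$. So the expected number of other good paths meeting $P$ is at most
$$D:=2J(\ell+1)^3e^{LJ}\Gamma^\ell .$$

Select each good path with probability $1/D\le\beta^2$, and delete one path from each intersecting pair. This leaves $\alpha$ vertex-disjoint paths, where $\mathbb E\alpha\ge\mathbb EN/(2D)$.

Let $\Xi=\sum_{\mathcal P}\beta^{2\#\mathcal P}$, summed over families of vertex-disjoint good paths. Given the noise, $\Xi$ is at least the expected number of such families all of whose paths are selected. That number is at least $2^\alpha$, so Jensen's inequality gives
$$\mathbb E\ln\Xi\ge\frac{v\ln2}{8J^2(\ell+1)^3}\,e^{-LJ}.$$

*Entropy.* Let $z$ be the noise and $\partial z$ its syndrome. Let $y$ be an independent i.i.d. $\mathrm{Ber}(\beta)$ vector on the $v$ original vertices. Then
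$$H_{\mathcal C}(\mathrm{BSC}_p)=H(z\mid\partial z)\ge H(z,y\mid\partial z\oplus y)-v\,h(\beta).$$
Flip $z$ along a family $\mathcal P$ and flip $y$ at its endpoints. This preserves $\partial z\oplus y$ and multiplies the probability of $(z,y)$ by at least $\beta^{2\#\mathcal P}$. Different families give different pairs. Hence $H(z,y\mid\partial z\oplus y)\ge\mathbb E\ln\Xi$.

The term $h(\beta)=O(Je^{-2LJ})$ is negligible in comparison. Since $kdJ^2\ell^3=O(\varepsilon^{-9}\ln(1/\varepsilon))$, the theorem follows. ∎

## 4 The upper bound

From now on, implicit constants are absolute. The proof has two parts. First, a code that performs much worse on the BSC than on the BEC yields a tight pair.

**Theorem 4.1.** *Fix $p$, let $\varepsilon>0$ be small and let $q=Ze^{-\varepsilon}$. Suppose that a linear code $\mathcal C_0$ of length $n$ satisfies*
$$H_{\mathcal C_0}(\mathrm{BSC}_p)\ge\eta n>0,\qquad H_{\mathcal C_0}(\mathrm{BEC}_q)\le\tfrac12H_{\mathcal C_0}(\mathrm{BSC}_p).$$
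*Then, for some mass $\kappa$, there is an $O(\varepsilon^{1/32})$-tight pair with $\lambda\ge\eta|\mathbf 1|$.*

Second, tight pairs are very sparse.

**Theorem 4.2.** *There is an absolute $w_0$ such that, for $w\ge w_0$, every $w^{-756}$-tight pair has $\lambda<e^{-w}|\mathbf 1|$.*

*Proof of Theorems 1.2 and 1.3.* Let $w=\varepsilon^{-1/25000}$ and suppose that $\eta_{\rm lin}>e^{-w}$. Proposition 2.1 provides a code to which Theorem 4.1 applies with $\eta=e^{-w}$. Since $756/25000<1/32$, this contradicts Theorem 4.2 for small $\varepsilon$.

The lower bound in Theorem 1.2 follows from Theorem 3.1. Theorem 1.3 follows from the upper bound, Theorem 3.1 and Proposition 2.2. ∎

### 4.1 Proof of Theorem 4.1

Let $X$ be uniform in a random linear code $\mathcal C$. Let $H(t,r)$ be its entropy given $tX+B_t$ and the values of $X$ on an independent Poisson process $\Pi$ of rate $r$. The following reduction is proved in the appendix.

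**Lemma 4.3.** *For $\kappa=\sqrt\varepsilon$, there are a random subcode $\mathcal C\subseteq\mathcal C_0$ and $0<\delta=O(\sqrt\varepsilon)$ such that $H(8,0)\ge H_{\mathcal C_0}(\mathrm{BSC}_p)$ and $H(0,1+\delta)=H_{\mathcal C_0}(\mathrm{BEC}_q)$.*

By linearity we may assume that $X=0$ is sent. Put $\Lambda_s=s/2-B_s$. The posterior is then
$$\pi(x)\propto e^{-\langle\Lambda_t,x\rangle},\qquad x\in\mathcal C_\Pi.$$
Let $c$ be a sample from $\pi$ and let $\bar x$ be the mean of $\pi$. Put
$$u=1-2\bar x,\qquad \nu_k=\mathbb E\langle1-u^{2k}\rangle,\qquad \bar h=\mathbb E\langle h(\bar x)\rangle .$$
Channel symmetry gives $\mathbb Eu_i^{2k-1}=\mathbb Eu_i^{2k}$ [RU08], so $\lambda=\mathbb E|c|=\nu_1/2$. The I-MMSE formula [GSV05] and the chain rule give
$$-\partial_tH=\nu_1/8,\qquad-\partial_rH=\bar h.\tag{3}$$

For $y\in\mathcal C_\Pi$, fix $\Lambda_t$ outside $y$ and regard
$$f_y=\ln\sum_{x\in\mathcal C_\Pi}e^{-\langle\Lambda_t,x\rangle}+\tfrac12\langle\Lambda_t,y\rangle$$
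as a function of $z=y\Lambda_t$. It is convex, with gradient $yu/2$. It is also even, as the substitution $x\mapsto x\oplus y$ shows. Hence $f_y(z)\ge f_y(0)$. If $\pi^y$ denotes the posterior with $z$ replaced by $0$, then
$$0\le D(\pi\|\pi^y)=\langle z,\nabla f_y(z)\rangle-f_y(z)+f_y(0)\le\tfrac12\langle\Lambda_t,yu\rangle.\tag{4}$$
Let $\Delta=\frac12\mathbb E\langle\Lambda_t,cu\rangle\ge0$. The next lemma is a Gaussian version of Lemma 2 in [HKMU26], with one term retained.

**Lemma 4.4.** *For $0<t\le8$ we have $\nu_1-\bar h\ge\Delta/6$.*

*Proof.* For a polynomial $P$, Gaussian integration by parts gives
$$\mathbb E\langle\Lambda_t,P(u)\rangle=\tfrac t2\,\mathbb E\langle P(u)+(1-u^2)P'(u)\rangle .$$
Taking $P=(u-u^2)/4$ yields $\Delta=\frac t8(3\nu_1-2\nu_2)$.

Next apply (4) to the sum modulo 2 of $2k$ samples from $\pi$, which has mean $(1-u^{2k})/2$. With $P=u-u^{2k+1}$ this gives $(2k+1)\nu_k-2k\nu_{k+1}\ge0$. Finally, $\bar h=\sum_{k\ge1}\nu_k/(2k(2k-1))$, so
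$$\nu_1-\bar h=\sum_{k\ge1}\frac{(2k+1)\nu_k-2k\nu_{k+1}}{2k(2k+1)}\ge\frac{3\nu_1-2\nu_2}{6}\ge\frac\Delta6.\qquad∎$$

By (3) and Lemma 4.4, lowering $t$ with $t/8+r$ fixed cannot decrease $H$. Thus $H(4,\frac12+\delta)\le H(0,1+\delta)\le\frac12H(8,0)$. By the mean value theorem, some point $(t,r)$ on the segment from $(8,0)$ to $(4,\frac12+\delta)$ satisfies
$$(\nu_1-\bar h)+H(8,0)\le2\delta\bar h\le4\delta\lambda .$$
Fix this point. It has $t\in[4,8]$ and $t/8+r\ge1$. It follows that $\lambda\ge\eta n\ge\eta|\mathbf 1|$ and
$$\Delta\le24\delta\lambda,\qquad H(0,r+t/8+\delta)\le2\delta\lambda,\qquad H(t,r)\le4\delta\lambda.\tag{5}$$
The last bound uses $H(t,r)\le H(t,r+\delta)+\delta\bar h$, which holds because $\bar h$ is nonincreasing in $r$. From now on the random code is $\mathcal C_\Pi$.

We use the Föllmer drift formula (see [Leh13]). Suppose that a path law has density $g(\Lambda_t)$ relative to a Brownian motion with constant drift, where $g$ is smooth and positive and $\nabla\ln g$ is bounded. Then its additional drift at time $s$ is $\mathbb E[\nabla\ln g(\Lambda_t)\mid\Lambda_{[0,s]}]$. Its relative entropy is half the expected integral of the squared norm of this additional drift.

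Let $c_1=c,c_2,\dots$ be independent samples from $\pi$. Let $N_k=c_1+\dots+c_k\in\mathbb Z^n$ and $U_k=c_1\cup\dots\cup c_k$. Given $c_1,\dots,c_k$, the process $\Lambda$ has drift
$$b_k(s)=\tfrac12-N_k+k\,\mathbb E[\bar x\mid\Lambda_{[0,s]},c_1,\dots,c_k].\tag{6}$$

**Lemma 4.5.** *We have $\int_0^t\mathbb E\|b_1-\frac12(1-c)\|^2ds=O(\delta^{1/8}\lambda)$.*

*Proof. Coordinates in $c$.* Let $\mathcal O$ consist of $c$ and the whole path of $\Lambda$ outside $c$. Given $\mathcal O$, the path $z_s=c\Lambda_s$ has density proportional to $e^{-f_c(z_t)}$ relative to driftless Brownian motion. Its drift is $-a_s$, where $a_s=\mathbb E[\nabla f_c(z_t)\mid\mathcal O,z_{[0,s]}]$ is a martingale.

Let $z'$ be a conditionally independent copy of $z_t$ given $(\mathcal O,z_{[0,s]})$. Its conditional mean is $z_s-(t-s)a_s$. By convexity and evenness,
$$\mathbb E\langle\nabla f_c(z_t),-z'-z_t\rangle\le\mathbb E[f_c(-z')-f_c(z_t)]=0.$$
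Given $z_t$ the path is a Brownian bridge, so $\mathbb E\langle a_s,z_s\rangle=\frac st\Delta$. Therefore $(t-s)\mathbb E\|a_s\|^2\le2\Delta$. We also have $\mathbb E\|a_s\|^2\le\lambda/4$. Integrating the geometric mean of these two bounds shows that the average relative entropy of the path $z$ given $\mathcal O$ is $O(\sqrt\delta\lambda)$.

Since $\pi^c$ is determined by $\mathcal O$, inequality (4) gives $I(c_2,\dots,c_k;z_{[0,t]}\mid\mathcal O)\le(k-1)\Delta$. So the relative entropy is $O(k\sqrt\delta\lambda)$ after also conditioning on $c_2,\dots,c_k$. The drift formula and Jensen's inequality then give $\int\mathbb E\|c_1b_k\|^2ds=O(k\sqrt\delta\lambda)$. By exchangeability,
$$\int_0^t\mathbb E\|U_kb_k\|^2ds=O(k^2\sqrt\delta\lambda).\tag{7}$$
The case $k=1$ handles the coordinates in $c$.

*Coordinates outside $c$.* Here $b_1-\frac12$ equals $\omega:=(1-c)\,\mathbb E[\bar x\mid\Lambda_{[0,s]},c]$. Put $v_k=\int_0^t\mathbb E\langle\omega,U_k\rangle ds$. Then $v_k\le t\lambda$, and we want to bound $v_2=\int\mathbb E\|\omega\|^2ds$.

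Note that $\int\mathbb E\langle\omega,N_k\rangle ds=(k-1)v_2$. By (6), and then by (7) and Cauchy–Schwarz,
$$\begin{aligned}v_{k+1}-v_k&=\int_0^t\mathbb E\langle\omega,\bar x(1-U_k)\rangle ds\\&=v_2-\frac1k\int_0^t\mathbb E\langle\omega,N_k-\tfrac12U_k+U_kb_k\rangle ds\ \ge\ \frac{v_k}{2k}-O(\delta^{1/4}\lambda).\end{aligned}$$
Since $\prod_{j=2}^{k-1}(1+\frac1{2j})=\Theta(\sqrt k)$, iteration gives $v_2=O\big((k^{-1/2}+k^{1/2}\delta^{1/4})\lambda\big)$. Take $k=\lceil\delta^{-1/4}\rceil$. ∎

*Proof of Theorem 4.1.* By the drift formula, Lemma 4.5 and (5),
$$H(c)=\tfrac12\int_0^t\mathbb E\|b_1-\tfrac12\|^2ds+H(t,r)\le t\lambda/8+O(\delta^{1/16}\lambda).$$

Replace the drift $b_1$ by $\frac12(1-c)$, keeping the driving Brownian motion. Let $\Lambda^*$ be the endpoint of the new process. By Lemma 4.5, $\mathbb E\|\Lambda^*-\Lambda_t\|^2=O(\delta^{1/8}\lambda)$.

Given the code, the log-density of $\Lambda^*$ relative to $\Lambda_t$ is
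$$F(x)=\ln\mathbb E_c\exp\big(-\langle x,c\rangle/2+t|c|/8\big).$$
This function is convex, $\nabla F(\Lambda^*)=-\frac12\mathbb E[c\mid\Lambda^*]$, and $\mathbb EF(\Lambda_t)\le0$. Hence
$$t\lambda/8-I(c;\Lambda^*)=\mathbb EF(\Lambda^*)\le\mathbb E\langle\nabla F(\Lambda^*),\Lambda^*-\Lambda_t\rangle=O(\delta^{1/16}\lambda).$$

Observing $\Lambda^*$ is equivalent to observing $G_{t/8}$. Now multiply the mass $\kappa$ by $t/8$, which leaves $\lambda/|\mathbf 1|$ unchanged. The bounds on $H(c)$ and $I(c;\Lambda^*)$ become (T1), and the middle bound in (5) gives (T2). Both hold with $\xi=O(\delta^{1/16})=O(\varepsilon^{1/32})$. ∎

### 4.2 Proof of Theorem 4.2

We begin with a rigidity property. If two codewords are consistent with the same reveals, their intersection is almost determined by one of them and a very weak observation of the other.

**Lemma 4.6.** *Let $(\mathcal C,c)$ be $\xi$-tight, let $\xi\le\sigma\le\frac12$, and put $\zeta=\sigma^{1/9}$. Let $S$ be reveals for $c$ of duration $1-\sigma$. Suppose that $(\mathcal C,c')$ has the same law as $(\mathcal C,c)$ and that $c'$ contains no point of $S$. Let $A$ be a fresh Gaussian observation of $c'$ of duration $\zeta\sigma$.*

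*Then some set $\widehat T\subseteq c$, determined by $(\mathcal C,c,A)$, satisfies*
$$\mathbb E\,|(c\cap c')\oplus\widehat T|=O(\zeta\lambda).$$

*Proof.* Let $G'_s=\sqrt2\,s\,c'+B_s$ and $m_s=\mathbb E[c'\mid c,G'_s]$. Conditioning on the whole path up to time $s$ gives the same mean. Put $\lambda'=\mathbb E|c'\setminus c|$ and
$$v_{\rm in}(s)=\mathbb E\langle c,m_s(1-m_s)\rangle,\qquad \theta(s)=\mathbb E\|(1-c)m_s\|^2,\qquad v_{\rm out}(s)=\lambda'-\theta(s).$$
The functions $v_{\rm in}$ and $v_{\rm out}$ are the mean square errors inside and outside $c$, so they are nonincreasing. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for their norms on $[0,1]$. We establish three inequalities.

First, (T1) gives $H(c'\mid c,G'_1)\le2\xi\lambda$. By Lemma 2.3,
$$H(c'\mid c)\le\|v_{\rm in}\|_1+\|v_{\rm out}\|_1+2\xi\lambda.\tag{8}$$

Second, let $\Sigma=\sum_{i\in S}\ln(1+m_{s,i}/2)$. Apply (1), given $c$, with $V=S$ and $U=(c',G'_s)$. Take $g=\Sigma$ when $S$ avoids $c'$, and $g=-\infty$ otherwise. Then apply (1) again with $U=G'_s$ and $g=-\Sigma$, noting that $I(G'_s;S\mid c)\le s\lambda$. The results are
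$$\begin{aligned}\mathbb E\Sigma&\le H(c'\mid c)+(1-\sigma)\big(\mathbb E\langle1-c,\tfrac12m_s(1-m_s)\rangle-\lambda'\big),\\-\mathbb E\Sigma&\le s\lambda-(1-\sigma)\,\mathbb E\langle1-c,m_s/(2+m_s)\rangle .\end{aligned}$$
Since $m/(2+m)-m(1-m)/2\ge m^2/4$, their sum gives
$$(1-\sigma)\big(\lambda'+\theta(s)/4\big)\le H(c'\mid c)+s\lambda.\tag{9}$$

Third, the innovation process $\widetilde B_s=G'_s-\sqrt2\int_0^sm_r\,dr$ is a Brownian motion independent of $(\mathcal C,c)$. Therefore
$$N=\int_0^1\Big(c\,\frac{v_{\rm in}(s)}{\|v_{\rm in}\|_2}+(1-c)\frac{v_{\rm out}(s)}{\|v_{\rm out}\|_2}\Big)d\widetilde B_s$$
is a standard Gaussian vector independent of $(\mathcal C,c)$. Here we read $0/0$ as $1$. From $d\widetilde B_s=dB_s+\sqrt2(c'-m_s)ds$ we get
$$\mathbb E\langle N,c'\rangle=\sqrt2\,(\|v_{\rm in}\|_2+\|v_{\rm out}\|_2).$$

The vector $Y=\sqrt2c+N$ has the law of $G_1$. Its relative entropy from the standard Gaussian law $P_N$ is $\lambda-I(c;G_1)\le\xi\lambda$. By the variational formula for relative entropy,
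$$\mathbb E\big[\sqrt2\langle Y,c'\rangle-|c'|\big]\le\mathbb E\,D(P_{Y|c'}\|P_N)\le H(c')+\xi\lambda\le(1+2\xi)\lambda .$$
Since $\mathbb E\langle c,c'\rangle=\lambda-\lambda'$, this says
$$\|v_{\rm in}\|_2+\|v_{\rm out}\|_2\le\lambda'+\xi\lambda.\tag{10}$$

Together with $\|\cdot\|_1\le\|\cdot\|_2$, inequalities (8)–(10) imply
$$\theta(s)=O((s+\sigma)\lambda),\qquad \|v_{\rm in}\|_1\le\|\theta\|_1+\sigma\lambda,\qquad \|v\|_2-\|v\|_1\le4\sigma\lambda,$$
where $v$ is either of $v_{\rm in}$ and $v_{\rm out}$.

A nonincreasing function $v\ge0$ on $[0,1]$ satisfies
$$v(s)\le\|v\|_1+\sqrt{(\|v\|_2^2-\|v\|_1^2)/s}.$$
For $v_{\rm out}$ this gives $\|\theta\|_1\le\theta(s)+O(\lambda\sqrt{\sigma/s})$. Taking $s=\sigma^{1/3}$, we get $\|v_{\rm in}\|_1=O(\sigma^{1/3}\lambda)$. Consequently $\|v_{\rm in}\|_2^2-\|v_{\rm in}\|_1^2=O(\sigma^{4/3}\lambda^2)$.

The same inequality for $v_{\rm in}$ now gives $v_{\rm in}(\zeta\sigma)=O(\zeta\lambda)$. Take $\widehat T=\{i\in c:m_{\zeta\sigma,i}>1/2\}$, whose expected error is at most $2v_{\rm in}(\zeta\sigma)$. ∎

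Now suppose that $(\mathcal C,c)$ is $\xi$-tight with $\xi=w^{-756}$ and that $\lambda\ge e^{-w}|\mathbf 1|$. We derive a contradiction for large $w$. All $o(\cdot)$ terms below are uniform as $w\to\infty$. Set
$$b=w^{-4},\quad\mu=w^{-6},\quad\zeta=w^{-28},\quad\sigma=\zeta^9,\quad\sigma'=(1+3\mu)\sigma,\quad\gamma=w^{-11}\sigma,\quad\iota=w^{-13}\sigma\lambda .$$
Note that $\xi=\sigma^3$. We will construct a codeword that contains a random set of pins, and write it as a sum of two words that each miss almost all pins in a certain set $\mathcal N$.

**The background.** By Jensen's inequality, every conditional mean $m$ of $c$ satisfies $0\le\mathbb E\langle-m\ln m\rangle\le w\lambda$.

Let $S$ be reveals for $c$ of duration $1-\sigma$. Among finite-valued variables jointly distributed with $(\mathcal C,c,S)$, choose $O$ to maximize, within $\xi\lambda$,
$$\gamma\,\mathbb E\langle m\ln m\rangle-I(c;O\mid S),\qquad\text{where } m=\mathbb E[c\mid S,O].$$
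Comparison with a constant variable gives $I(c;O\mid S)\le2\gamma w\lambda$. Write $\mathcal G=(\mathcal C,S,O)$.

Let $U$ be any further random set, and put $m'=\mathbb E[c\mid\mathcal G,U]$. Comparing $O$ with $(O,U)$ gives
$$\gamma\,\mathbb E\langle m'\ln(m'/m)-m'+m\rangle\le I(c;U\mid\mathcal G)+\xi\lambda.$$
Each coordinate inside the bracket is at least $\max(0,m'-2m)$. Hence
$$\mathbb E|c\cap U|\le2\,\mathbb E\langle m,U\rangle+\big(I(c;U\mid\mathcal G)+\xi\lambda\big)/\gamma.\tag{11}$$

Coordinates with $m_i<e^{-w-1}$ contribute at most $\lambda/e$ to $\mathbb E|c|$. By the pigeonhole principle there is a deterministic $m_*>0$ such that
$$\mathcal N=\{i:m_*\le m_i<em_*\}\qquad\text{satisfies}\qquad\lambda_*:=\mathbb E|c\cap\mathcal N|\ge\frac\lambda{2w}.$$
Note that $m_*\mathbb E|\mathcal N|\le\lambda_*$ and $\iota=o(\gamma\lambda_*)$.

**The second codeword.** Let $M$ be marks for $c$ of duration $\sigma'$, with parameter $b$ on $\mathcal N$ and $0$ elsewhere. Write $Q_x$ for the law of $M$ given $\mathcal G$ when $c=x$. Let $R$ be pins for $c$ of duration $\gamma$.

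Let $c'$ be a conditionally independent copy of $c$ given $(\mathcal G,M,R)$, and put $T=c\cap c'$. Then $c'\in\mathcal C_S$, and $c'$ contains every pin. Let $A$ and $\widehat T$ be as in Lemma 4.6.

**Claim 4.7.** *We have $m_*=O(w^{-9})$ and $\mathbb E|T\cap\mathcal N|=o(\lambda_*)$.*

*Proof.* Let $G_\sigma$ be a fresh Gaussian observation of $c$. Lemma 2.3 and (T1) give
$$I(c;S,G_\sigma)\ge(1-\xi)\lambda,\qquad I(c;S)\le(1-\sigma)\lambda,\qquad I(c;R\mid\mathcal G)\le\gamma w\lambda .$$
So both $I(c;G_\sigma\mid\mathcal G)$ and $I(c;G_\sigma\mid\mathcal G,R)$ are at least $\sigma\lambda-4\gamma w\lambda$. The first is at most $\sigma(\lambda-\mathbb E\|m\|^2)$. Thus $m_*\lambda_*\le\mathbb E\|m\|^2\le4w^{-10}\lambda$, which bounds $m_*$.

Next let $G^{\mathcal N}$ be a Gaussian observation of $c$ on $\mathcal N$, of duration $\sigma'(2b-b^2)\ge\sigma b$. Given $(\mathcal G,M,R)$, its initial information rate is $\lambda_*-\mathbb E|T\cap\mathcal N|$. By Lemma 2.3,
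$$I(c;G_\sigma\mid\mathcal G,R)\le I(c;M,G^{\mathcal N}\mid\mathcal G,R)\le\sigma'\lambda-\sigma b\,\mathbb E|T\cap\mathcal N| .$$
Hence $\mathbb E|T\cap\mathcal N|=O(\mu\lambda/b)=O(w^{-2}\lambda)$. ∎

For $x\in\mathbb F_2^n$, let $M^x$ denote $M$ with the signs of all marks on $x$ reversed. Let $F$ be a fresh sample from $Q_0$, restricted to $c$. Define
$$M_1=\begin{cases}M^{c'}&\text{outside }c,\\F&\text{on }c,\end{cases}\qquad\qquad M_2=M_1^{c'}=\begin{cases}M&\text{outside }c,\\F^T&\text{on }c.\end{cases}$$

**Claim 4.8.** *We have $I(c,R;M_1\mid\mathcal G)\le\iota$ and $I(R;M_2\mid\mathcal G,c)\le\iota$.*

*Proof.* Let $\mathcal L_x=dQ_x/dQ_0$, and let $\bar{\mathcal L}$ be its average over the law of $c$ given $(\mathcal G,R)$. A plus mark on $x\cap\mathcal N$ multiplies $\mathcal L_x$ by $b$, and a minus mark there multiplies it by $1/b$. For a set $U$, let $\Sigma(U)$ be the number of minus marks of $M$ on $U$ minus the number of plus marks.

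Let $P$ be the law of $(\mathcal G,R,c',M,c)$ and $P'$ the law of $(\mathcal G,R,c',M^{c'},c)$. The law $Q_{c'}$ is invariant under reversing signs on $c'$. So the first four components have the same law under $P$ and $P'$. In particular, $\mathbb E\ln\bar{\mathcal L}(M)=\mathbb E\ln\bar{\mathcal L}(M^{c'})$. By Bayes' rule,
$$D(P'\|P)=\mathbb E\ln\frac{\mathcal L_c(M)/\bar{\mathcal L}(M)}{\mathcal L_c(M^{c'})/\bar{\mathcal L}(M^{c'})}=2\ln(1/b)\,\mathbb E\Sigma(T).$$

We bound $\mathbb E\Sigma(T)$ using $\widehat T$. Under $Q_c$, every fixed $U\subseteq c$ satisfies $\ln\mathbb Ee^{\sqrt\zeta\,\Sigma(U)}\le\zeta\sigma|c|$. Also $I(A;M\mid\mathcal G,c)\le\zeta\sigma\lambda$. So (1) gives $\mathbb E\Sigma(\widehat T)\le2\sqrt\zeta\sigma\lambda$.

Given $(\mathcal G,R,c,c',A)$, the density of $M$ relative to $Q_c$ is proportional to $\mathcal L_{c'}/\bar{\mathcal L}$. Adding a mark on $\mathcal N$ multiplies this density by at most $b^{-2}$. A Poisson variable $K$ satisfies $\mathbb E[Kg(K)]=\mathbb EK\cdot\mathbb Eg(K+1)$. Hence the conditional expected number of marks at a coordinate of $c$ is at most $2\kappa\sigma'/b$.

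By Lemma 4.6, the expected number of marks on $T\oplus\widehat T$ is therefore $O(\zeta\sigma\lambda/b)$. Altogether,
$$D(P'\|P)=O(w^{-14}\sigma\lambda\ln w)\le\iota.$$
Replacing the marks on $c$ by $F$ turns $Q_c$ into $Q_0$. By data processing, the law of $M_1$ given $(\mathcal G,c,R)$ has average relative entropy at most $\iota$ from $Q_0$. This proves the first bound.

For the second bound, condition on $(\mathcal G,c)$. Then $R$ is independent of $(M,F)$. The marks $M_2$ are determined by $M$, $F$, $A$ and the restriction of $T\oplus\widehat T$ to the points of $F$. The observation $A$ contributes at most $\zeta\sigma\lambda$ information.

In expectation, $F$ has at most $2\sigma\lambda$ points, of which $O(\zeta\sigma\lambda)$ lie in $T\oplus\widehat T$. By (2) with $x=\ln(1/\zeta)$, the restriction has entropy $O(\zeta\sigma\lambda\ln w)$. The total is at most $\iota$. ∎

**Decoding.** Choose $x_1$ uniformly among the words $x\in\mathcal C_S$ that minimize the number of minus marks in $M_1^x$. Put $x_2=x_1\oplus c'$.

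By linearity, given all previously defined variables, $x_2$ is uniform among the corresponding minimizers for $M_2$. So, for each $j$ separately, $x_j$ depends on those variables only through $(\mathcal G,M_j)$.

**Claim 4.9.** *We have $m_*\mathbb E|x_1|=o(\lambda_*)$.*

*Proof.* Let $\Pi$ consist of the plus marks of $M$ outside $c$ and the plus marks of $F$. It is a Poisson process of rate $\sigma'$, independent of $(\mathcal G,c)$. All its points are marks of $M_1$.

Comparing $x_1$ with the zero word shows that at least half of the marks of $M_1$ on $x_1$ are minus marks. Since $M^{c'}$ and $M$ have the same law,
$$K:=\mathbb E\#(\Pi\cap x_1)=O\big(\sigma b^2\,\mathbb E|\mathcal N|+\sigma\lambda\big).$$
Split $\Pi$ by independent coins into processes $\Pi_1$ and $\Pi_2$ of rates $(1+2\mu)\sigma$ and $\mu\sigma$. We first show that
$$\mathbb E\ln\#\mathcal C_{S\cup\Pi_1}\le\sigma\lambda.\tag{12}$$

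Given the code and its own past, $S$ has intensity $1-\widetilde m_s$, where $\widetilde m_s$ is the corresponding conditional mean of $c$. By Lemma 2.3 and (T1), $I(c;S)\ge I(c;G_{1-\sigma})\ge(1-\sigma-\xi)\lambda$. The bound on $\psi_0$ then gives $\int\mathbb E\|\widetilde m_s\|^2ds\le2\xi\lambda$.

Add further points to $S$ at rate $(\widetilde m_s-\mu\sigma)_+\le\widetilde m_s^2/(\mu\sigma)$. Their expected number is at most $2\xi\lambda/(\mu\sigma)$. The enlarged process has intensity at least $1-\mu\sigma$, and can be thinned to exactly this intensity. A point process with constant intensity is Poisson and independent of the initial information [Bré81].

Together with $\Pi_1$, the enlarged process thus contains a Poisson process of rate $1+\mu\sigma\ge1+\xi$ that is independent of the code. Each added point lowers the dimension by at most one. So (T2) bounds the left side of (12) by $\xi\lambda+2\xi\lambda/(\mu\sigma)\le\sigma\lambda$.

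The values of $x_1$ on $\Pi_1$ determine it up to $\mathcal C_{S\cup\Pi_1}$. By (12), and by (2) with $x=w$,
$$H(x_1\mid S,\Pi_1)\le\sigma\lambda+wK+2\sigma e^{-w}|\mathbf 1|\le3\sigma\lambda+wK .$$
On the other hand, (1) with $g=-\#(\Pi_2\cap x_1)$ gives
$$(1-1/e)\,\mu\sigma\,\mathbb E|x_1|\le K+I(x_1;\Pi_2\mid S,\Pi_1).$$
Therefore $\mathbb E|x_1|=O\big((w/\mu)(b^2\,\mathbb E|\mathcal N|+\lambda)\big)$. By Claim 4.7,
$$m_*\mathbb E|x_1|=O(w^{-1}\lambda_*+w^{-2}\lambda)=o(\lambda_*).\qquad∎$$

*Proof of Theorem 4.2.* Apply (11) to $U=x_1\cap\mathcal N$. By Claims 4.8 and 4.9,
$$\mathbb E|c\cap x_1\cap\mathcal N|\le2e\,m_*\mathbb E|x_1|+(\iota+\xi\lambda)/\gamma=o(\lambda_*).$$
Since $c\cap x_2\subseteq(c\cap x_1)\cup T$, Claim 4.7 gives $\mathbb E|c\cap x_2\cap\mathcal N|=o(\lambda_*)$ as well.

Given $(\mathcal G,c)$, the pins form a Poisson process of rate $\gamma$ on $c$. By Claim 4.8, $I(R;x_j\mid\mathcal G,c)\le\iota$ for $j=1,2$. So (1) yields
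$$\mathbb E\#(R\cap x_j\cap\mathcal N)\le\iota+(e-1)\gamma\,\mathbb E|c\cap x_j\cap\mathcal N|=o(\gamma\lambda_*).$$
But every pin lies in $c'=x_1\oplus x_2$, and $\mathbb E\#(R\cap\mathcal N)=\gamma\lambda_*$. This is a contradiction for large $w$. ∎

## A Appendix

### A.1 Proof of Proposition 2.1

Take a linear code $\mathcal C$ of length $n_0$ and a number $\rho>0$ with $H_{\mathcal C}(\mathrm{BSC}_p)-H_{\mathcal C}(\mathrm{BEC}_q)>\eta n_0+\rho$. On the direct sum of $k$ copies, impose
$$j=\lceil k(H_{\mathcal C}(\mathrm{BEC}_q)+\rho)/\ln2\rceil$$
independent uniform parity checks.

If an erasure pattern leaves dimension $d$ undetermined in the direct sum, it leaves expected entropy at most $\ln(1+2^{d-j})$ in the subcode. By the law of large numbers, some choice of checks gives BEC entropy $o(k)$. All cosets of the subcode have the same BSC entropy, so the checks lower that entropy by at most $j\ln2$. For large $k$ it remains at least $\eta kn_0$. ∎

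### A.2 Proof of Proposition 2.2

By linearity, the negative log-posterior of the transmitted word depends only on the noise $z$. It equals $\ln\sum_{x\in\mathcal C}\Pr[z\oplus x]/\Pr[z]$ and has mean $H:=H_{\mathcal C}(\mathrm{BSC}_p)$. Changing one noise bit changes it by at most $2L$. By McDiarmid's inequality, it suffices to list the words of posterior probability at least $\exp(-H-n^{2/3})$.

Conversely, for list size $K$ and error probability $P_e$, Fano's inequality gives $H\le\ln2+\ln K+P_e\,n\ln2$. ∎

### A.3 Proof of Lemma 2.3

The Gaussian rate is the I-MMSE formula [GSV05]. For a Poisson observation with intensity $\alpha_j$ when $c_i=j$, the corresponding formula [GSV08] gives
$$\psi(m)=m\alpha_1\ln\alpha_1+(1-m)\alpha_0\ln\alpha_0-\alpha_m\ln\alpha_m,\qquad \alpha_m=m\alpha_1+(1-m)\alpha_0 .$$
This yields the rate for pins, and $\psi_0(m)=-(1-m)\ln(1-m)\le m-m^2/2$.

For $b>0$, add the rates for the two signs and put $g(m)=m-\psi_b(m)/(1-b)^2$. Then $g(0)=g'(0)=0$, $g(1)=1$ and
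$$g''(m)=\frac{2+mD}{1+m(1-m)D},\qquad D=b+1/b-2 .$$
So $g\ge0$. The function $g(m)-m^2$ is concave on $[0,\frac12]$ and convex on $[\frac12,1]$, and its boundary values force it to be nonpositive. The case $b=0$ follows by continuity.

For the comparison, run the marks for time $rs$ and the Gaussian observations for times $(1-r)(1-b_i)^2s$. By the lower bound on $\psi_b$, the information is nondecreasing in $r\in[0,1]$. ∎

### A.4 Proof of Lemma 4.3

For $0<\tau\le L$, define a channel $W_\tau$ as follows. It gives a correct noisy reading with probability $\frac Z2e^{\tau/2}$ and an incorrect one with probability $\frac Z2e^{-\tau/2}$. Otherwise it reveals the input and flags it as revealed. Thus $W_L=\mathrm{BSC}_p$.

By Lemmas 1 and 2 of [HKMU26], in the limit of Rényi order one, $H_{\mathcal C_0}(W_\tau)$ is nonincreasing in $\tau$ for every linear code. Take $\tau^2=8\kappa$.

Consider a symmetric channel whose finite log-likelihood ratios have law $e^{y/2}g(dy)$ under input $0$, where $g$ is a symmetric measure. For a bit with prior log-odds $x$, the conditional entropy is
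$$\frac{1}{\cosh(x/2)}\int\phi(x+y)\,g(dy),\qquad\phi(x)=\cosh(x/2)\,h\Big(\frac1{1+e^x}\Big).$$
The function $\phi$ is positive, even and smooth. For large $x$ it equals $\frac12e^{-x/2}(x+A(e^{-x}))$, with $A$ analytic at $0$. So its first four derivatives are bounded in absolute value by $O(\phi)$, and $\phi(x+y)\le e^{O(|y|)}\phi(x)$.

By Taylor's theorem there is an absolute $K$ such that, for small $\tau$ and all $x$,
$$\tfrac12\big(\phi(x+\tau)+\phi(x-\tau)\big)\le e^{K\tau^4}\,\mathbb E\phi(x+\tau N),\qquad N\sim N(0,1).$$
Hence $W_\tau$ is more capable than the channel with $g=Ze^{K\tau^4}N(0,\tau^2)$. That channel is Gaussian, with log-likelihood ratio $N(\tau^2/2,\tau^2)$, with probability $Z'=Ze^{K\tau^4+\kappa}<1$. Otherwise it reveals the input.

Let $\mathcal C$ be the subcode of $\mathcal C_0$ that vanishes on the revealed coordinates. Tensorization of the more capable order (see [KH24]) gives
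$$H(8,0)\ge H_{\mathcal C_0}(W_\tau)\ge H_{\mathcal C_0}(\mathrm{BSC}_p).$$
Finally, $H(0,r)$ is the BEC entropy of $\mathcal C_0$ at erasure probability $Z'e^{-\kappa r}$. This probability equals $q$ for $r=1+(1+64K)\sqrt\varepsilon$. ∎
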